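# A Short Proof of the Hypothesis Space Hierarchy for Monotonic Language Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lange and Zeugmann (1993) determined how the power of monotonic learning from positive data changes when the hypothesis space is *exact*, *class preserving* or *class comprising*. Their main result is a diagram of eighteen learning types, joined by eight equalities and nineteen proper inclusions. We give a short, self-contained proof of the entire diagram. Apart from elementary recursion theory, it uses only Kleene's recursion theorem.

The main simplification concerns the hardest separations, those for dual weak-monotonic learning. We derive them from a single observation about languages with at most two elements. The same observation separates the three kinds of hypothesis spaces for strong-monotonic and weak-monotonic learning.

## 1. Introduction

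In the model of Gold (1967), a learner reads an enumeration of an unknown language and must eventually settle on a correct description of it. Following Angluin (1980), we take the possible targets to form an indexed family of recursive languages. Jantke (1991) and Kapur (1992) considered learners whose guesses must grow, or must shrink, either always or as long as the data do not refute them.

The success of such a learner depends on the descriptions it may use. Lange and Zeugmann (1993), henceforth LZ, worked out this dependence. Their main result is their Proposition 2, restated in Section 3 below. Its proof uses seven families built from the halting problem and imports several equalities from earlier papers. The bulk of the work lies in their Theorems 3, 4 and 5, which treat dual weak-monotonic learning. Each has its own family and needs two nested reductions of the halting problem. LZ attribute the statement of the last of these theorems to Kinber, who diagonalized against all learners and hypothesis spaces. For later accounts of the subject, cf. Zeugmann and Lange (1995), Lange, Zeugmann and Kapur (1996), and Lange, Zeugmann and Zilles (2007).

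Our proof is shorter because it aims at two stronger separations,
$$CSMON\setminus WMON^d\neq\emptyset \qquad\text{and}\qquad SMON\setminus EWMON^d\neq\emptyset .$$
Each yields four proper inclusions of the diagram. Both follow from one construction, which replaces five of the seven families (cf. Theorem 6). The learner is shown a single string over and over. On this input it can try at most one two-element language containing that string, and the recursion theorem turns this restriction into a contradiction.

The closest earlier idea that we know is due to Jain, Stephan and Ye (2007). As we recall their example, it separates class comprising from class preserving conservative learning of r.e. classes, using all two-element sets together with singletons that code the jump of the halting problem. Belanger et al. (2020, Section 8) similarly code the finiteness of an r.e. set into the presence of a language in a class. Theorem 6 adapts this coding idea to uniformly recursive languages, to dual weak-monotonic learners and to exact learning.

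The remaining arguments are streamlined versions of known ones, and we prove them in full.

- Theorem 1 uses the argument of Theorem 1 of LZ.
- The first half of Theorem 2 is due to Lange and Zeugmann (1993b). The second half, including the use of finite intersections, is due to Lange, Zeugmann and Kapur (1992).
- Theorem 3 combines a result of Lange and Zeugmann (1993a) with Theorem 8 of LZ, whose proof also contains part (2) of our Lemma.
- Theorem 5 rests on Angluin's (1980) method of forcing an overgeneralization. The extra string and the union hypothesis in its second part come from Theorem 9 of LZ.

Self-reference is a standard tool in this field (cf. e.g. Case and Smith, 1983). Our detailed comparison is with the text of LZ. We have not checked the later accounts proof by proof, and we claim no priority for any individual statement.

Section 2 fixes the definitions, Section 3 contains the proof, and Section 4 draws some consequences.

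## 2. Preliminaries

Let $\mathbb N=\{1,2,\dots\}$, and let $\langle\cdot,\cdot\rangle:\mathbb N^2\to\mathbb N$ be a computable bijection. The symbol $\subset$ denotes proper inclusion. Fix an acceptable programming system $(\varphi_k)_{k\in\mathbb N}$ with step counting functions $\Phi_k$. Thus "$\Phi_k(i)=s$" is decidable, and it holds for some $s\in\mathbb N$ iff $\varphi_k(i)$ is defined, written $\varphi_k(i)\downarrow$.

**Recursion Theorem (Kleene; cf. Rogers, 1967).** *For every partial recursive function $\psi$ of two variables there is a $k$ such that $\varphi_k(i)=\psi(k,i)$ for all $i$. In particular, for every r.e. relation $R\subseteq\mathbb N^2$ there is a $k$ such that, for all $i$, $\varphi_k(i)\downarrow$ iff $R(k,i)$.*

Languages are subsets of $\Sigma^*$. Our examples use $\Sigma=\{a,b,c\}$, and a computable bijection carries them to any other non-empty finite alphabet. A *hypothesis space* is a sequence $\mathcal H=(H_j)_{j\in\mathbb N}$ of languages such that "$w\in H_j$" is decidable in $w$ and $j$. We suppress the grammars used in LZ, since these can be computed from decision procedures. An *indexed family* $\mathcal L=(L_j)_{j\in\mathbb N}$ is a hypothesis space with non-empty members.

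A *text* for $L$ is an infinite sequence $t$ of strings whose range is $L$. We write $t_x$ for its first $x$ terms and $t_x^+$ for the set of these terms. An *inductive inference machine* (IIM) is an algorithm which, on input $t_x$, outputs an index $j$ or remains silent. If it outputs $j$, we call the language $H_j$ its *guess*. After its first output, we let an IIM repeat its latest index whenever it would otherwise be silent or have stopped. This convention changes none of the learning types below.

**Definition 1 (Gold, 1967).** *An IIM $M$ learns $\mathcal L$ in the limit with respect to $\mathcal H$ if, on every text for every $L\in\mathcal L$, it outputs from some point on one fixed index $j$ with $H_j=L$. It learns $\mathcal L$ finitely if, in addition, it outputs no other index on that text.*

**Definition 2 (Jantke, 1991; Kapur, 1992).** *Let $M$ learn $\mathcal L$ in the limit. Then $M$ has one of the following properties if the corresponding condition holds whenever $t$ is a text for a member of $\mathcal L$ and $M$ guesses $H$ on $t_x$ and $H'$ on $t_{x+1}$.*

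(A) *Strong-monotonic:* $H\subseteq H'$.

(B) *Dual strong-monotonic:* $H\supseteq H'$.

(C) *Weak-monotonic:* if $t_{x+1}^+\subseteq H$, then $H\subseteq H'$.

(D) *Dual weak-monotonic:* if $t_{x+1}^+\subseteq H$, then $H\supseteq H'$.

The collections of indexed families learnable in these six senses are called $LIM$, $FIN$, $SMON$, $SMON^d$, $WMON$ and $WMON^d$. A prefix specifies the hypothesis space:

- The prefix $E$ (*exact*) requires $\mathcal H=\mathcal L$ as sequences.
- The empty prefix (*class preserving*) allows any $\mathcal H$ with the same range as $\mathcal L$.
- The prefix $C$ (*class comprising*) allows any $\mathcal H$ whose range includes that of $\mathcal L$.

The letter $\lambda$ stands for any of the three prefixes.

An IIM is *conservative* (cf. Angluin, 1980) if it never abandons an index whose language contains all the data seen so far. Such an IIM satisfies both (C) and (D).

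We close this section with three direct consequences of the definitions.

**Lemma.** *Let $M$ learn $\mathcal L$ in the limit, and let $H$ be a guess of $M$ on a text for $L\in\mathcal L$.*

(1) *If $M$ is strong-monotonic, then $H\subseteq L$.*

(2) *If $M$ is dual strong-monotonic, then $H\supseteq L$, and no member of $\mathcal L$ properly includes another.*

(3) *If $M$ is weak-monotonic and $H\supseteq L$, then $H=L$.*

*Proof.* The final guess is $L$, which gives (1) and the first part of (2). Suppose $L\subseteq L'\in\mathcal L$. An initial segment of a text for $L$ on which $M$ guesses $L$ also begins a text for $L'$. So the first part of (2) gives $L\supseteq L'$. In (3), induction shows that every later guess includes $H$, and hence all the data. In particular, the final guess $L$ includes $H$. q.e.d.

## 3. Separations

We now state the main result.

**Proposition (Lange and Zeugmann, 1993).**

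$$\begin{array}{ccccc}
ELIM & = & LIM & = & CLIM \\
\cup & & \cup & & \| \\
EWMON^d & \subset & WMON^d & \subset & CWMON^d \\
\cup & & \cup & & \cup \\
EWMON & \subset & WMON & \subset & CWMON \\
\cup & & \cup & & \cup \\
ESMON & \subset & SMON & \subset & CSMON \\
\cup & & \cup & & \cup \\
EFIN & = & FIN & = & CFIN \\
\| & & \| & & \cap \\
ESMON^d & = & SMON^d & \subset & CSMON^d
\end{array}$$

*Here $\cup$ says that the lower type is properly included in the upper one, and $\cap$ says the reverse.*

*Proof.* We derive the diagram from Theorems 1 to 6 below. By definition, the types in each row increase from left to right, and
$$\lambda FIN\subseteq\lambda SMON\subseteq\lambda WMON,\qquad \lambda FIN\subseteq\lambda SMON^d,\qquad \lambda WMON^d\subseteq\lambda LIM.$$
Theorem 3 adds $\lambda WMON\subseteq\lambda WMON^d$ and $CSMON^d\subseteq EWMON$. Theorems 1 and 2 then give all the equalities.

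A family in $X\setminus Y$ belongs to every type that includes $X$, and to no type that is included in $Y$. Hence the nineteen proper inclusions arise as follows.

| Theorem | Non-empty difference | Inclusions shown to be proper |
|---|---|---|
| 4 | $ESMON\setminus CSMON^d$ | $\lambda FIN\subset\lambda SMON$ |
| 5(1) | $EWMON^d\setminus CWMON$ | $\lambda WMON\subset\lambda WMON^d$ |
| 5(2) | $CSMON^d\setminus CSMON$ | $\lambda SMON\subset\lambda WMON$, $CFIN\subset CSMON^d$, $SMON^d\subset CSMON^d$ |
| 6(1) | $CSMON\setminus WMON^d$ | $SMON\subset CSMON$, $WMON\subset CWMON$, $WMON^d\subset CWMON^d$, $WMON^d\subset LIM$ |
| 6(2) | $SMON\setminus EWMON^d$ | $ESMON\subset SMON$, $EWMON\subset WMON$, $EWMON^d\subset WMON^d$, $EWMON^d\subset ELIM$ |

q.e.d.

We begin with the inclusions. In the next three proofs, $t$ is a text for an arbitrary $L\in\mathcal L$.

**Theorem 1.** $CFIN\cup SMON^d\subseteq EFIN$.

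*Proof.* Let $M$ witness $\mathcal L\in CFIN$ or $\mathcal L\in SMON^d$. In both cases the first guess of $M$ is always correct. In the second case this follows from Lemma (2), since that guess is a member of $\mathcal L$ that includes the target.

The new IIM waits for an $x$ such that $M$ has made a guess on $t_x$ and $t_x^+\subseteq L_i$ for some $i\le x$. It outputs the least such $i$ and stops. The segment $t_x$ begins texts for both $L$ and $L_i$, so both languages equal the first guess of $M$. q.e.d.

**Theorem 2.** $CLIM\subseteq ELIM$ *and* $CLIM\subseteq CWMON^d$.

*Proof.* Let $M$ learn $\mathcal L$ in the limit with respect to $\mathcal H$.

For the first inclusion, output on $t_x$ the least $i\le x$, if any, such that $L_i$ agrees with the current guess of $M$ on all strings of length at most $x$. That guess is eventually $L$, so these outputs converge to the least index of $L$ in $\mathcal L$.

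For the second inclusion, use the hypotheses $I_D=\bigcap_{j\in D}H_j$, where $D$ runs through the canonically indexed finite subsets of $\mathbb N$ and $I_\emptyset=\Sigma^*$. On $t_x$, output the index of
$$D_x=\{\,j\mid M\text{ outputs }j\text{ on one of }t_1,\dots,t_x,\text{ and }t_x^+\subseteq H_j\,\}.$$
If $x<y$ and $t_y^+\subseteq I_{D_x}$, then $D_x\subseteq D_y$, and so $I_{D_x}\supseteq I_{D_y}$. Thus (D) holds. Since $M$ outputs only finitely many indices on $t$, the sets $D_x$ converge to the set $D$ of those outputs $j$ for which $L\subseteq H_j$. One of these satisfies $H_j=L$. Hence $I_D=L$. q.e.d.

**Theorem 3.** $\lambda WMON\subseteq\lambda WMON^d$ *and* $CSMON^d\subseteq EWMON$.

*Proof.* In both cases we construct a conservative IIM.

Let $M$ learn $\mathcal L$ weak-monotonically. The new IIM uses the same hypothesis space. It keeps its index as long as its guess contains the data. When it has no guess, or its guess is refuted, it adopts the current index of $M$, if any. At some time it holds a guess $H\supseteq L$. Otherwise it would consult $M$ at arbitrarily late times and so adopt the final guess $L$ after all. It keeps $H$ forever, and $H=L$ by Lemma (3).

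Now let $\mathcal L\in CSMON^d$. On $t_x$, output the least $i\le x$, if any, with $t_x^+\subseteq L_i$. This IIM is conservative and converges to the least $i$ with $L\subseteq L_i$. By Lemma (2), $L_i=L$. q.e.d.

It remains to supply the five witnesses.

**Theorem 4.** $ESMON\setminus CSMON^d\ne\emptyset$.

*Proof.* Let $L_1=\{a\}$ and $L_j=\{a,b\}$ for $j>1$. A strong-monotonic IIM outputs $1$ until $b$ appears, and $2$ afterwards. By Lemma (2), the family is not in $CSMON^d$. q.e.d.

The next two witnesses force every learner to predict a string that it has not seen.

**Theorem 5.**

(1) $EWMON^d\setminus CWMON\ne\emptyset$.

(2) $CSMON^d\setminus CSMON\ne\emptyset$.

*Proof.* Let $A_k=\{a^kb^n\mid n\in\mathbb N\}$. If $\varphi_k(1)\downarrow$, let
$$B_k=\{a^kb^n\mid 1\le n\le\varphi_k(1)\},\qquad B'_k=B_k\cup\{a^kc^{\Phi_k(1)}\}.$$
The member of $\mathcal B$ with index $\langle k,j\rangle$ is $B_k$ if $j=\Phi_k(1)+1$, and $A_k$ otherwise. Define $\mathcal B'$ in the same way, with $B'_k$ in place of $B_k$. Both are indexed families. The learners below read $k$ off the first string, and they use $\langle k,1\rangle$ as the index of $A_k$ in the family.

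*Claim A.* $\mathcal B\in EWMON^d$ and $\mathcal B'\in CSMON^d$.

For $\mathcal B$, guess $B_k$ on $t_x$ if $\Phi_k(1)\le x$ and $t_x^+\subseteq B_k$. Otherwise guess $A_k$. This converges to the target. A change from $A_k$ to $B_k$ leads to a subset, and $B_k$ is abandoned only when it is refuted. So (D) holds.

For $\mathcal B'$, add the hypotheses $U_k=A_k\cup\{a^kc^s\mid\Phi_k(1)=s\}$. Guess $U_k$ until $\Phi_k(1)\le x$ and exactly one of $A_k$, $B'_k$ includes $t_x^+$. From then on, guess that language. If $\varphi_k(1)$ is undefined, the target is $A_k=U_k$. Otherwise $A_k$ and $B'_k$ are incomparable subsets of $U_k$, so the learner eventually descends to the target.

*Claim B.* $\mathcal B\notin CWMON$ and $\mathcal B'\notin CSMON$.

Let $M$ learn either family in the limit, with respect to any hypothesis space. Let $f(k)$ be the least $m$ such that, on the segment $a^kb,\dots,a^kb^m$, the machine $M$ makes a guess containing $a^kb,\dots,a^kb^{m+1}$. Since $M$ learns every $A_k$, the function $f$ is total and recursive. By the Recursion Theorem, there is a $k$ with $\varphi_k(1)=f(k)$.

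The segment of length $f(k)$ now begins a text for $B_k$ and a text for $B'_k$. The guess $H$ of $M$ on this segment satisfies $B_k\subset H$ and $H\not\subseteq B'_k$. The claim follows from Lemma (3) for $\mathcal B$, and from Lemma (1) for $\mathcal B'$. q.e.d.

Finally, we separate the three kinds of hypothesis spaces.

**Theorem 6.**

(1) $CSMON\setminus WMON^d\ne\emptyset$.

(2) $SMON\setminus EWMON^d\ne\emptyset$.

*Both differences contain a family all of whose languages have at most two elements.*

*Proof.* Let $Z_k=\{\langle i,s\rangle\mid\Phi_k(i)=s\}$. Let $Z'_k$ consist of the two least elements of $Z_k$, or of all its elements if there are fewer. These sets are decidable uniformly in $k$. Define indexed families $\mathcal P$ and $\mathcal Q$ by
$$P_{\langle k,i\rangle}=\{a^k\}\cup\{a^kb^{\langle i,s\rangle}\mid s\in\mathbb N,\ \langle i,s\rangle\in Z_k\},$$
$$Q_{\langle k,i\rangle}=\{a^k\}\cup\{a^kb^{\langle i,s\rangle}\mid s\in\mathbb N,\ \langle i,s\rangle\in Z'_k\}.$$
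Every member has the form $\{a^k\}$ or $\{a^k,a^kb^n\}$. The singleton $\{a^k\}$ belongs to $\mathcal P$ iff $\varphi_k$ is not total, and it always belongs to $\mathcal Q$.

We have $\mathcal P\in CSMON$: take the canonically indexed non-empty finite languages as hypotheses and guess $t_x^+$. We also have $\mathcal Q\in SMON$. Interleaving $\mathcal Q$ with the sequence $(\{a^k\})_{k\in\mathbb N}$ gives a class preserving space. The learner guesses $\{a^k\}$ until a string $a^kb^{\langle i,s\rangle}$ appears, and $Q_{\langle k,i\rangle}$ afterwards.

For the negative parts, suppose that $M$ learns $\mathcal P$ or $\mathcal Q$ dual weak-monotonically with respect to a class preserving space. Run $M$ on the constant sequence $a^k,a^k,\dots$. Each of its initial segments begins a text for the member with index $\langle k,1\rangle$. So $M$ obeys (D) throughout this run, whether or not $\{a^k\}$ is in the family. Let $\mathcal C_k$ be the set of those guesses in this run which contain $a^k$.

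*Claim A.* $\mathcal C_k$ contains at most one two-element language.

A guess $H\in\mathcal C_k$ contains all the data, so the next guess $H'$ is a subset of $H$. Being a member of the family, $H'$ contains a string consisting only of $a$'s, and this string must be $a^k$. Hence $H'\in\mathcal C_k$. By induction, the members of $\mathcal C_k$ form a descending chain, which proves the claim.

*Claim B.* $\mathcal P\notin WMON^d$.

Suppose $M$ learns $\mathcal P$ as above. The relation "some $H\in\mathcal C_k$ omits $a^kb^n$" is r.e. in $k$ and $n$. By the Recursion Theorem, there is a $k$ such that for all $n$,
$$\varphi_k(n)\downarrow\iff\text{some }H\in\mathcal C_k\text{ omits }a^kb^n .$$
If $\varphi_k$ is not total, then $\{a^k\}\in\mathcal P$. Since $M$ learns this language, $\{a^k\}\in\mathcal C_k$. This guess omits every $a^kb^n$, so $\varphi_k$ is total.

If $\varphi_k$ is total, then $\{a^k\}\notin\mathcal P$, and so $\{a^k\}\notin\mathcal C_k$. By Claim A, $\mathcal C_k$ is empty or consists of a single language $\{a^k,a^kb^n\}$. In the first case $\varphi_k$ is nowhere defined, and in the second $\varphi_k(n)$ is undefined. Both alternatives are therefore contradictory.

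*Claim C.* $\mathcal Q\notin EWMON^d$.

Suppose $M$ learns $\mathcal Q$ as above, with respect to $\mathcal Q$ itself. By the Recursion Theorem, there is a $k$ such that for all $i$,
$$\varphi_k(i)\downarrow\iff M\text{ outputs }\langle k,i\rangle\text{ at some point on }a^k,a^k,\dots$$
Since $M$ learns $\{a^k\}$, it outputs some $\langle k,i\rangle$ with $Q_{\langle k,i\rangle}=\{a^k\}$. Then $\varphi_k(i)\downarrow$, and $\langle i,\Phi_k(i)\rangle\in Z_k\setminus Z'_k$. Hence $Z'_k$ has two elements $\langle i_1,s_1\rangle$ and $\langle i_2,s_2\rangle$.

Both $\varphi_k(i_1)$ and $\varphi_k(i_2)$ are defined, so $M$ outputs both $\langle k,i_1\rangle$ and $\langle k,i_2\rangle$ in this run. These indices name two different two-element languages containing $a^k$, contrary to Claim A. q.e.d.

## 4. Conclusions

The whole diagram follows from five witnesses and three applications of the Recursion Theorem. Fewer witnesses cannot suffice, because the chain
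$$EFIN\subset ESMON\subset SMON\subset CSMON\subset CWMON\subset CWMON^d$$
has five pairwise disjoint differences. The size bound in Theorem 6 is also optimal, since every indexed family of singletons lies in $EFIN$.

The same proof gives Theorems 8 and 9 of LZ. Our Theorems 3 and 4 yield $CSMON^d\subset EWMON$. Theorems 4 and 5(2) show that $CSMON$ and $CSMON^d$ are incomparable. Finally, $\mathcal B'\in EWMON\setminus CSMON$, so by Theorem 6, $CSMON$ is incomparable with $WMON$ and with $EWMON$, and $SMON$ is incomparable with $EWMON$. The characterizations in Sections 4 and 5 of LZ are separate results and are not treated here.

Like LZ, we have imposed (C) and (D) on consecutive guesses. Some authors impose them on the guesses made on any $t_x$ and $t_y$ with $x<y$, using the premise $t_y^+\subseteq H$. The Proposition holds under that reading as well. Every weak-monotonic or dual weak-monotonic IIM constructed above meets the stronger demand, while only the weaker one was assumed of any given IIM.
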